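\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thrm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\rd}{\mathrm d}
\newcommand{\rE}{\mathrm E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Rejection Constants for Tempered L\'evy Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tempered L\'evy process is obtained by thinning the jumps of another L\'evy process. If the deleted jumps arrive at a finite rate $\eta$, the tempered law at time $t$ is known to be at most $e^{\eta t}$ times the original law. We show that, once the original law is translated, neither the finiteness of $\eta$ nor the exponential growth is needed. Under two regularity conditions, neither of which can be dropped, the best constant is finite at all times and grows subexponentially. If the tempered process has finite variance, this constant is asymptotic to the ratio of the maxima of the two densities. For nondegenerate stable processes in any dimension, we characterize the temperings for which the best constant tends to $1$ as $t\to0$. They include all $p$-tempered $\alpha$-stable processes, whether of finite or infinite variation.
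\end{abstract}

\section{Introduction}

Many L\'evy processes used in applications are built by tempering. One starts from a process $X$ with L\'evy measure $L$ and keeps a jump of size $x$ with probability $g(x)$. The main examples are the tempered stable processes of Rosi\'nski (2007) and Grabchak (2012). The resulting process $\tilde X$ is usually harder to simulate than $X$, which suggests using $X_t$ as the proposal in a rejection sampler for $\tilde X_t$. Extending a result of Ryznar (2002), Theorem 1 of Grabchak (2019) shows that, if $\eta=\int(1-g)\rd L$ is finite and the drifts are matched, then
\begin{equation}\label{eq:old}
P(\tilde X_t\in B)\le e^{\eta t}P(X_t\in B)
\end{equation}
for all Borel sets $B$. This bound has two limitations. Its constant grows exponentially, and the condition $\eta<\infty$ excludes the usual exponential tempering of every stable process of index $\alpha\ge1$.

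In this paper we remove both limitations by translating the proposal, which costs nothing in a simulation. Let $K(t)$ be the best constant in \eqref{eq:old} when $X_t$ may be replaced by $X_t-a$. Under two regularity conditions, but with no integrability condition on $1-g$, we prove that $K(t)$ is finite and that $K(t)=e^{o(t)}$ as $t\to\infty$. When $\tilde X$ has finite variance we find the exact asymptotics of $K(t)$. If $X$ is $\alpha$-stable on $\R^d$, they replace $e^{\eta t}$ by an explicit multiple of $t^{d/\alpha-d/2}$. For stable $X$ we also give a necessary and sufficient condition for $K(t)\to1$ as $t\to0$, and we find the order of convergence for a large class of spectral measures.

Other work on exact simulation of tempered laws has concentrated on special families. For nonnegative or finite variation laws see Devroye (2009), Hofert (2011), Chi (2012), and Grabchak (2021). For exponential tempering with $\alpha\ge1$, the rejection method of Baeumer and Meerschaert (2010) is approximate; see Kawai and Masuda (2011). The closest recent paper is Grabchak (2026), which treats this case exactly in one dimension. It observes that the ratio of the tempered density to the untranslated stable density is unbounded, and it uses a mixture proposal instead. We show that a translation already makes the ratio bounded. Several of these specialized samplers avoid evaluating densities. Ours, like that of Grabchak (2019), does not: our subject is the domination inequality and its best constant.

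The proof of \eqref{eq:old} keeps only the event that no jump is deleted. We use the much larger event that the deleted jumps add up to approximately $a$. This requires showing that a local average of the tempered density is never much smaller than the density itself, even in the far tails and at the boundary of the support. We do this by exponential tilting and local limit estimates. The technique is classical (Daniels, 1954), and Bobkov and G\"otze (2024a,b) use it to bound the ratio of the density of a normalized sum to the normal density. We also rely on two familiar ideas: small jumps are nearly Gaussian (Asmussen and Rosi\'nski, 2001), and densities can be estimated by separating small jumps from large ones (e.g.\ Sztonyk, 2011).

Section \ref{sec:id} collects the facts that we quote. Section \ref{sec:main} contains the general theorem, and Section \ref{sec:rs} gives the sampler together with explicit constants in one dimension. Section \ref{sec:ts} treats tempered stable distributions, and Section \ref{sec:pts} specializes to the $p$-tempered ones.

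We use the following notation. The open ball with center $x$ and radius $r$ is $B(x,r)$, the uniform distribution on $B(0,r)$ is $u_r$, and the point mass at $x$ is $\delta_x$. Inequalities between measures hold setwise, and those between symmetric matrices hold as quadratic forms. A measure is \emph{nonsingular} if its absolutely continuous part is nonzero. For a matrix $H\ge0$ we set $\gamma_H(v)=e^{-\ip v{Hv}/2}$. The letters $c$ and $C$ denote positive finite constants that may change from line to line. For positive functions, $F\sim G$ means that $F/G\to1$, and $F\asymp G$ means that $cG\le F\le CG$.

\section{Infinitely Divisible Distributions and L\'evy Processes}\label{sec:id}

We write $\mu=ID(A,L,b)$ for the distribution on $\R^d$ with characteristic function
$$
\hat\mu(z)=\exp\Big\{-\tfrac12\ip z{Az}+i\ip bz+\int\big(e^{i\ip zx}-1-i\ip zx1_{[|x|\le1]}\big)L(\rd x)\Big\},
$$
and we set $\mu^t=ID(tA,tL,tb)$. If $L$ has bounded support, then $\Lambda(\theta)=\log\int e^{\ip\theta x}\mu(\rd x)$ is finite for all $\theta$. The tilted law $e^{\ip\theta x-\Lambda(\theta)}\mu(\rd x)$ is then infinitely divisible, with mean $\nabla\Lambda(\theta)$, Gaussian part $A$, and L\'evy measure $e^{\ip\theta x}L(\rd x)$. This follows from Theorem 25.17 in Sato (1999).

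For a L\'evy process $W$, let $W^{(r)}$ be the process obtained by deleting the jumps of norm greater than $r$ and then subtracting the mean. It is independent of $W-W^{(r)}$.

Suppose that $W_1$ is centered, nonsingular, and of finite variance. Prokhorov's (1952) theorem says that $W_n/\sqrt n$ converges in total variation to a nondegenerate normal law; see Bally and Caramellino (2016) for $\R^d$. The same follows along real times, since the remaining increment is independent and negligible. Consequently, for each $N>0$ there is a $c>0$ such that
\begin{equation}\label{eq:prok}
P(W_t/\sqrt t\in\cdot\,)\ge c\,u_N\quad\text{for all large }t.
\end{equation}
Indeed, the law of $W_{t/2}/\sqrt t$ dominates a function $k_t$ with $0\le k_t\le k$ and $k_t\to k$ in $L^1$, where $k$ is a normal density. Then $k_t\to k$ in $L^2$, so $k_t*k_t\to k*k$ uniformly.

Finally, we use the Mecke formula (Last and Penrose, 2017, Theorem 4.1). For a Poisson point process $\Pi$ with diffuse intensity $m$ and measurable $F\ge0$, it states that $\rE\sum_{y\in\Pi}F(y,\Pi\setminus\{y\})=\int\rE F(y,\Pi)\,m(\rd y)$.

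\section{Main Results}\label{sec:main}

Let $\mu=ID(A,L,b)$ and let $g:\R^d\to[0,1]$ be any Borel function. Set
$$
\tilde L(\rd x)=g(x)L(\rd x),\qquad \rho=(1-g)L,\qquad \eta=\rho(\R^d)\in[0,\infty],
$$
and let $\tilde\mu=ID(A,\tilde L,b)$ and $\nu=ID(0,\rho,0)$. Let $\tilde X$ and $V$ be independent L\'evy processes with laws $\tilde\mu$ and $\nu$ at time $1$. Then $X_t=\tilde X_t+V_t$ has law $\mu^t$. We study the inequality
\begin{equation}\label{eq:dom}
P(\tilde X_t\in B)\le M\,P(X_t-a\in B)\quad\text{for all Borel sets }B,
\end{equation}
and we define
$$
K(t)=\inf\{M:\ \eqref{eq:dom}\text{ holds for some }a\in\R^d\}\in[1,\infty].
$$
This quantity does not depend on the drifts of the two processes. Inequalities between measures are preserved by convolution and by affine maps, a fact that we use throughout. In particular, $K(s+t)\le K(s)K(t)$.

If $\eta<\infty$, then $V_t$ has an atom of mass at least $e^{-\eta t}$, so $K(t)\le e^{\eta t}$. This is \eqref{eq:old}. We first show that a bound of this form, valid for all $t$, cannot be improved or extended.

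\begin{prop}\label{prop:lower}
Let $Z$ be a standard normal vector. For all $s,t>0$,
\begin{equation}\label{eq:lower}
\log K(t)\ge t\int\rE\Big[\big(1-\cos\ip{Z/s}x\big)\,|\hat\mu(Z/s)|^{2t}\Big]\rho(\rd x).
\end{equation}
Moreover, $\lim_{t\downarrow0}t^{-1}\log K(t)=\eta$, whether or not $\eta$ is finite.
\end{prop}

\begin{proof}
Suppose that \eqref{eq:dom} holds, and let $\psi(z)=\int(1-\cos\ip zx)\rho(\rd x)$. Convolve both sides of \eqref{eq:dom} with the $N(0,s^2I/2)$ density and compare $L^2$ norms. By Plancherel's theorem,
$$
\rE\big[e^{2t\psi(Z/s)}|\hat\mu(Z/s)|^{2t}\big]\le M^2\,\rE|\hat\mu(Z/s)|^{2t}.
$$
Apply Jensen's inequality under the probability measure with density proportional to $|\hat\mu(Z/s)|^{2t}$. Its normalizing constant is at most $1$, so \eqref{eq:lower} follows. Monotone convergence now gives $\liminf_{t\downarrow0}t^{-1}\log K(t)\ge\int(1-e^{-|x|^2/(2s^2)})\rho(\rd x)$. The right side increases to $\eta$ as $s\downarrow0$, and we already know that $K(t)\le e^{\eta t}$.
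\end{proof}

An improvement must therefore take a different form. Set
$$
\Sigma(r)=A+\int_{|x|\le r}xx^T\tilde L(\rd x),\qquad \mathcal Q(t)=\sup_{a\in\R^d}P\big(|V_t-a|\le\sqrt t\,\big),
$$
and consider the following assumptions.
\begin{itemize}
\item[\textbf{C1.}] The smallest eigenvalue of $\Sigma(r)/(r^2\log(1/r))$ tends to $\infty$ as $r\downarrow0$.
\item[\textbf{C2.}] The law $\nu^t$ is nonsingular for every $t>0$.
\end{itemize}

\begin{remark}\label{rem:ass}
Assumption C1 is the smoothness condition of Kallenberg (1981). It holds if $\Sigma(r)\ge cr^{2-\alpha}I$ for some $\alpha>0$ and all small $r$, and in particular if $A$ is invertible. The characteristic function of $\tilde\mu$ has modulus at most $\exp\{-\ip z{\Sigma(1/|z|)z}/3\}$. Hence, under C1, $\tilde X_t$ and $X_t$ have bounded continuous densities, which we denote by $\tilde f_t$ and $f_t$. Assumption C2 holds if, for some $r>0$, a convolution power of the restriction of $\rho$ to $\{|x|>r\}$ is nonsingular. When $L$ is absolutely continuous, it only says that $\rho\ne0$.
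\end{remark}

The following is our main result.

\begin{thrm}\label{thrm:main}
Assume C1 and C2. The rate $\eta$ may be finite or infinite.\\
1. For every $t>0$, we have $K(t)<\infty$.\\
2. There is a constant $C$ such that, for all large $t$,
$$
K(t)\le C/\mathcal Q(t).
$$
In particular, $\log K(t)=o(t)$ as $t\to\infty$. If $\int_{|x|>1}|x|^\beta\rho(\rd x)<\infty$ for some $\beta\in(0,2]$, then $K(t)=O(t^{d/\beta-d/2})$.\\
3. If $\tilde X_1$ has a finite covariance matrix $\Sigma$, then, as $t\to\infty$,
$$
K(t)\sim\frac{\|\tilde f_t\|_\infty}{\|f_t\|_\infty}\sim\frac1{(2\pi t)^{d/2}\sqrt{\det\Sigma}\,\|f_t\|_\infty}.
$$
If $X_1$ also has a finite covariance matrix $\Gamma$, then $K(t)\to\sqrt{\det\Gamma/\det\Sigma}$.
\end{thrm}

Any constant in \eqref{eq:dom} is at least $\|\tilde f_t\|_\infty/\|f_t\|_\infty$. Thus Part 3 says that, asymptotically, the constant needed to cover the peak of $\tilde f_t$ is enough to cover $\tilde f_t$ everywhere. No regularity of the tails is assumed.

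The proof rests on two lemmas about laws with small jumps. Let $\omega_n$ be centered infinitely divisible laws with Gaussian parts $A_n$ and L\'evy measures $L_n$ concentrated on $\{|x|\le\ell_n\}$, where $0<\ell_n\to0$. Put $S_n(r)=A_n+\int_{|x|\le r}xx^TL_n(\rd x)$. We call the sequence \emph{nearly Gaussian with precision $H$} if there are $m_n\to\infty$ such that
\begin{equation}\label{eq:ng}
S_n(r)\ge m_nr^2\log(1/r)\,I\quad(0<r\le\ell_n),\qquad\text{and}\qquad S_n(\ell_n)^{-1}\to H.
\end{equation}
We allow $H=0$. All statements about such sequences are meant for large $n$.

Let $\Lambda_n$ be the cumulant generating function of $\omega_n$ and let $p_n$ be its continuous density, which exists by the bound in Remark \ref{rem:ass}. Given $\theta_n\in\R^d$, set $y_n=\nabla\Lambda_n(\theta_n)$ and
\begin{equation}\label{eq:tilt}
h_n(v)=e^{\ip{\theta_n}{y_n+v}-\Lambda_n(\theta_n)}p_n(y_n+v).
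\end{equation}
This is the centered tilted density. Its covariance is $T_n=A_n+\int xx^Te^{\ip{\theta_n}x}L_n(\rd x)$, and so
\begin{equation}\label{eq:T}
e^{-\ell_n|\theta_n|}S_n(\ell_n)\le T_n\le e^{\ell_n|\theta_n|}S_n(\ell_n).
\end{equation}
For very large tilts $h_n$ need not be close to a normal density. The second part of the next lemma is a substitute that holds for all tilts.

\begin{lemma}\label{lem:tilt}
Let $(\omega_n)$ be nearly Gaussian and let $(\theta_n)$ be any sequence in $\R^d$.\\
1. If $\ell_n|\theta_n|\le1$, then $\big\|(2\pi)^{d/2}(\det T_n)^{1/2}h_n-\gamma_{T_n^{-1}}\big\|_\infty\to0$.\\
2. For each $\epsilon>0$ there is a $C$ such that, for large $n$,
$$
\|h_n\|_\infty\le C(1+|\theta_n|)^d\int_{B(0,\epsilon)}h_n(v)\rd v.
$$
\end{lemma}

\begin{proof}
Let $\varphi_n$ be the characteristic function of $h_n$. Put $\Delta_n=\det(I+T_n)^{1/2}$ and $R_n=\ell_n^{-1}\vee|\theta_n|$. Taylor's formula gives
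\begin{equation}\label{eq:taylor}
\big|\log\varphi_n(z)+\tfrac12\ip z{T_nz}\big|\le\tfrac16\ell_n|z|\ip z{T_nz},
\end{equation}
so $|\varphi_n(z)|\le e^{-\ip z{T_nz}/3}$ for $|z|\le1/\ell_n$. For $|z|\ge R_n$ we keep only the jumps with $|x|\le1/|z|$. For these, $e^{\ip{\theta_n}x}\ge e^{-1}$ and $1-\cos\ip zx\ge\ip zx^2/3$. Hence \eqref{eq:ng} gives
\begin{equation}\label{eq:high}
|\varphi_n(z)|\le e^{-\ip z{S_n(1/|z|)z}/9}\le|z|^{-m_n/9},\qquad|z|\ge R_n.
\end{equation}

Next we use a standard positivity argument. The function $|\varphi_n|^{1/2}$ is the characteristic function of a symmetric infinitely divisible law, and $\chi=1_{B(0,1)}*1_{B(0,1)}$ has a nonnegative Fourier transform. Therefore $\int\chi(z-w)|\varphi_n(z)|^{1/2}\rd z$ is largest at $w=0$, and
\begin{equation}\label{eq:unit}
\sup_w\int_{B(w,1)}|\varphi_n(z)|^{1/2}\rd z\le C\int_{|z|\le2}e^{-\ip z{T_nz}/6}\rd z\le\frac C{\Delta_n}.
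\end{equation}
Write $|\varphi_n|=|\varphi_n|^{1/2}|\varphi_n|^{1/2}$, and apply \eqref{eq:high} to one factor and \eqref{eq:unit} to the other. Covering shells by unit balls, we get
\begin{equation}\label{eq:tail}
\Delta_n\int_{|z|\ge R_n}|\varphi_n(z)|\rd z\le C\sum_{k\ge0}(R_n+k)^{d-m_n/18}\to0.
\end{equation}

Now fix $s\ge0$, and if $s=0$ assume that $T_n\ge cI$. Then
\begin{equation}\label{eq:low}
\det(s^2I+T_n)^{1/2}\int\Big|\varphi_n(z)1_{[|z|\le1/\ell_n]}-e^{-\ip z{T_nz}/2}\Big|e^{-s^2|z|^2/2}\rd z\to0.
\end{equation}
To see this, substitute $z=(s^2I+T_n)^{-1/2}w$. We have $|z|\le C|w|$ and $\ip z{T_nz}\le|w|^2$. By \eqref{eq:taylor}, the integrand tends to $0$ for each $w$ and is at most $2e^{-|w|^2/3}$.

If $\ell_n|\theta_n|\le1$, then $R_n=1/\ell_n$, and $T_n\ge cI$ by \eqref{eq:ng} and \eqref{eq:T}. The first part follows from Fourier inversion, \eqref{eq:tail}, and \eqref{eq:low} with $s=0$.

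For the second part, note first that $\|h_n\|_\infty\le C(1+|\theta_n|)^d/\Delta_n$. Along the indices with $\ell_n|\theta_n|\le1$, this follows from the first part and $T_n\ge cI$. Along the others $R_n=|\theta_n|$, and it follows from \eqref{eq:unit} and \eqref{eq:tail}. It remains to show that $\int_{B(0,\epsilon)}h_n\ge c/\Delta_n$.

Fix $s>0$. By \eqref{eq:unit}, the integral of $|\varphi_n(z)|e^{-s^2|z|^2/2}$ over $|z|>1/\ell_n$ is $o(1/\Delta_n)$. Parseval's identity and \eqref{eq:low} then give
$$
I_n(s):=\int e^{-|v|^2/(2s^2)}h_n(v)\rd v\sim s^d\det(s^2I+T_n)^{-1/2}\asymp1/\Delta_n.
$$
In particular, $I_n(2s)\le(2^d+o(1))I_n(s)$. If $s$ is small enough, then
$$
e^{-|v|^2/(2s^2)}-2^{-d-1}e^{-|v|^2/(8s^2)}\le1_{B(0,\epsilon)}(v)\quad\text{for all }v.
$$
Integrating against $h_n$ gives $\int_{B(0,\epsilon)}h_n\ge(\frac12-o(1))I_n(s)$, as required.
\end{proof}

\begin{lemma}\label{lem:avg}
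Let $(\omega_n)$ be nearly Gaussian with precision $H$. Let $\kappa_n$ be finite measures that converge vaguely to a locally finite measure $\kappa$, and suppose that $\kappa_n\ge cu_\epsilon$ for some $c,\epsilon>0$ and all large $n$. If
$$
0<\lambda<\inf_{\theta\in\R^d}\int e^{\ip\theta v}\gamma_H(v)\kappa(\rd v),
$$
then $\omega_n*\kappa_n\ge\lambda\omega_n$ for all large $n$.
\end{lemma}

\begin{proof}
Otherwise, along a subsequence, there are $x_n$ with
\begin{equation}\label{eq:contra}
\int p_n(x_n-v)\kappa_n(\rd v)<\lambda p_n(x_n).
\end{equation}
In particular $p_n(x_n)>0$. The convex function $\Lambda_n(\theta)-\ip\theta{x_n}+\epsilon|\theta|/2$ is at least $\log\omega_n(B(x_n,\epsilon/4))+\epsilon|\theta|/4$, so it has a minimizer $\theta_n$. With $y_n=\nabla\Lambda_n(\theta_n)$ and $v_n=x_n-y_n$, the first order condition gives
$$
|v_n|\le\epsilon/2,\qquad\ip{\theta_n}{v_n}=\epsilon|\theta_n|/2.
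$$
After passing to a further subsequence, we are in one of two cases.

Suppose first that $|\theta_n|\to\infty$. For $|v|<\epsilon/4$, we have $y_n+v\in B(x_n,\epsilon)$, and by \eqref{eq:tilt},
$$
\frac{p_n(y_n+v)}{p_n(x_n)}=e^{\ip{\theta_n}{v_n-v}}\frac{h_n(v)}{h_n(v_n)}\ge e^{\epsilon|\theta_n|/4}\frac{h_n(v)}{\|h_n\|_\infty}.
$$
The second part of Lemma \ref{lem:tilt} now yields
$$
\frac{\omega_n(B(x_n,\epsilon))}{p_n(x_n)}\ge c\,e^{\epsilon|\theta_n|/4}(1+|\theta_n|)^{-d}\to\infty.
$$
Since $\kappa_n\ge cu_\epsilon$, this contradicts \eqref{eq:contra}.

Suppose next that $\theta_n\to\theta$ and $v_n\to v_\infty$. Then $T_n^{-1}\to H$ by \eqref{eq:T}. By the first part of Lemma \ref{lem:tilt},
$$
\frac{p_n(x_n-v)}{p_n(x_n)}=e^{\ip{\theta_n}v}\frac{h_n(v_n-v)}{h_n(v_n)}\to e^{\ip{\theta+Hv_\infty}v}\gamma_H(v)
$$
locally uniformly in $v$. By vague convergence, the lower limit of the $\kappa_n$-integrals of the left side is at least the $\kappa$-integral of the right side. The latter exceeds $\lambda$, which again contradicts \eqref{eq:contra}.
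\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm:main}]
\emph{Step 1: Part 1.} Fix $t>0$ and take $r_n\downarrow0$. Put $w_n=r_n\sqrt{\log(1/r_n)}$ and $\ell_n=r_n/w_n$, both of which tend to $0$. Let $\omega_n$ be the law of $\tilde X^{(r_n)}_t/w_n$. By C1, there are $m_n\to\infty$ with
$$
S_n(r)=tw_n^{-2}\Sigma(rw_n)\ge m_nr^2\log\frac1{rw_n}\,I,\qquad0<r\le\ell_n.
$$
In particular, $S_n(\ell_n)\ge m_nI$. So $(\omega_n)$ is nearly Gaussian with precision $0$. Lemma \ref{lem:avg} with $\kappa_n=u_1$ gives $\omega_n\le2\omega_n*u_1$. Rescaling and adding back $\tilde X_t-\tilde X_t^{(r_n)}$, we obtain $\tilde\mu^t\le2\tilde\mu^t*u_{w_n}$ for all large $n$.

By C2, $\nu^{t/2}$ dominates a bounded function $k\ge0$ with positive integral. Thus $\nu^t$ dominates the continuous function $k*k$, which is positive at some point $a$. Fixing a large $n$, we get $u_{w_n}\le C\delta_{-a}*\nu^t$. It follows that $\tilde\mu^t\le2C\delta_{-a}*\mu^t$.

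\emph{Step 2: A nearly Gaussian sequence at large times.} This step uses only C1. Fix $R>0$ and a sequence $t_n\to\infty$. Let $\omega_n$ be the law of $\tilde X^{(R)}_{t_n}/\sqrt{t_n}$ and let $\ell_n=R/\sqrt{t_n}$. By C1 and monotonicity, $\Sigma(s)\ge cs^2\log(eR/s)I$ for $0<s\le R$. Hence, for $r\le\ell_n\le1$,
$$
S_n(r)=\Sigma(r\sqrt{t_n})\ge ct_nr^2\log(e\ell_n/r)\,I\ge\frac{ct_n}{\log(e/\ell_n)}\,r^2\log(1/r)\,I.
$$
So $(\omega_n)$ is nearly Gaussian with precision $H=\Sigma(R)^{-1}$.

\emph{Step 3: Part 2.} With this $H$, let $G(t)=\max_a\rE\gamma_H((V_t-a)/\sqrt t)$. The maximum exists because the expectation is continuous in $a$ and vanishes at infinity. We claim that
\begin{equation}\label{eq:KG}
\limsup_{t\to\infty}K(t)G(t)\le1.
\end{equation}
It suffices to prove this along a subsequence of an arbitrary sequence $t_n\to\infty$. Let $a_n$ attain $G(t_n)$, and set
$$
\kappa_n=G(t_n)^{-1}P\big((V_{t_n}-a_n)/\sqrt{t_n}\in\cdot\,\big).
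$$
The function $\gamma_H*\kappa_n$ attains its maximum value $1$ at the origin. Therefore
\begin{equation}\label{eq:kappa}
\int\gamma_H\rd\kappa_n=1,\qquad\int v\,\gamma_H(v)\kappa_n(\rd v)=0,\qquad\sup_{n,y}\kappa_n(B(y,2))<\infty.
\end{equation}
By the third property, a subsequence converges vaguely to some $\kappa$, and the first two properties pass to the limit. Thus $\gamma_H\kappa$ is a centered probability measure. By Jensen's inequality, the infimum in Lemma \ref{lem:avg} equals $1$.

We now check that $\kappa_n\ge cu_1$. Up to a constant, $V_1^{(r)}$ coincides with $V_1$ on an event whose probability tends to $1$ as $r\to\infty$. By C2 we can therefore fix $r$ such that $V^{(r)}_1$ is nonsingular. Let $\tau_n$ be the law of $V^{(r)}_{t_n}/\sqrt{t_n}$. Then $\kappa_n=\tau_n*\kappa_n'$ for a finite measure $\kappa'_n$. By \eqref{eq:prok} and \eqref{eq:kappa},
$$
\kappa_n'(B(y,1))\le\kappa_n(B(y,2))/\tau_n(B(0,1))\le C.
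$$
The moments of $\tau_n$ of each order are bounded in $n$, so $\int\gamma_H(y+v)\tau_n(\rd v)\le1\wedge C|y|^{-d-1}$. Integrating against $\kappa_n'$ gives $1\le\kappa_n'(B(0,N))+C/N$ for all $N\ge1$. Fix $N$ so large that $\kappa_n'(B(0,N))\ge1/2$. Since $\tau_n\ge cu_{N+1}$ by \eqref{eq:prok}, we obtain $\kappa_n\ge cu_1$.

Lemma \ref{lem:avg} now gives $\omega_n*\kappa_n\ge\lambda\omega_n$ eventually, for each $\lambda\in(0,1)$. Rescaling and adding back $\tilde X_{t_n}-\tilde X_{t_n}^{(R)}$, we get $\delta_{-a_n}*\mu^{t_n}\ge\lambda G(t_n)\tilde\mu^{t_n}$. This proves \eqref{eq:KG}. Since $G(t)\ge e^{-\|H\|/2}\mathcal Q(t)$, the bound $K(t)\le C/\mathcal Q(t)$ follows.

For every $r>0$ we have $\mathcal Q(t)\ge e^{-t\rho(|x|>r)}P(|V_t^{(r)}|\le\sqrt t)$. The last probability stays bounded away from $0$ by the central limit theorem. Since $r$ is arbitrary, $\log K(t)=o(t)$.

Under the moment condition, take $t\ge1$ and $r=t^{1/\beta}$. Then
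$$
t\int(1\wedge|x/r|^2)\rho(\rd x)\le\int_{|x|\le1}|x|^2\rho(\rd x)+\int_{|x|>1}|x|^\beta\rho(\rd x).
$$
So, with probability at least $c$, the process $V$ has no jump larger than $r$ by time $t$ and $|V_t^{(r)}|\le Cr$. A ball of radius $Cr$ is covered by $Ct^{d/\beta-d/2}$ balls of radius $\sqrt t$. Hence $\mathcal Q(t)\ge ct^{d/2-d/\beta}$.

\emph{Step 4: Part 3.} Keep the notation of Steps 2 and 3, and put $c_R=(2\pi)^{-d/2}(\det\Sigma(R))^{-1/2}$. As $R\to\infty$, this tends to $c_\infty=(2\pi)^{-d/2}(\det\Sigma)^{-1/2}$.

The first part of Lemma \ref{lem:tilt} with $\theta_n=0$ shows that $p_n\to c_R\gamma_H$ uniformly. As that lemma applies to every bounded sequence of tilts, the tilted densities are bounded uniformly over $|\theta|\le1$ and large $n$. Also $\Lambda_n(\theta)\le C$ for these $\theta$, because $\omega_n$ is centered. Taking $\theta=x/|x|$ in \eqref{eq:tilt} gives $p_n(x)\le Ce^{-|x|}$. It follows that
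$$
\sup_xe^{|x|/2}|p_n(x)-c_R\gamma_H(x)|\to0.
$$
Together with \eqref{eq:kappa} and $\gamma_H*\kappa_n\le1$, this gives $\|p_n*\kappa_n\|_\infty\le c_R+o(1)$. Convolution with a probability measure does not increase the supremum, so
$$
t_n^{d/2}\|f_{t_n}\|_\infty\le(c_R+o(1))G(t_n),\qquad t_n^{d/2}\|\tilde f_{t_n}\|_\infty\le c_R+o(1).
$$
The sequence $(t_n)$ and the number $R$ are arbitrary. The first bound and \eqref{eq:KG} therefore give $\limsup K(t)t^{d/2}\|f_t\|_\infty\le c_\infty$. The second bound gives $t^{d/2}\|\tilde f_t\|_\infty\to c_\infty$, since the lower limit is at least $c_\infty$ by the central limit theorem. As $K(t)\ge\|\tilde f_t\|_\infty/\|f_t\|_\infty$, both equivalences follow. The asymptotics of $\|\tilde f_t\|_\infty$ used only C1 and finite variance, so they also apply to $f_t$ when $\Gamma$ is finite. This gives the last statement.
\end{proof}

\begin{remark}\label{rem:sym}
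If $\rho$ is symmetric, Theorem \ref{thrm:main} holds with $a=0$ in \eqref{eq:dom}. In Step 1 we can take $k$ even, so that $k*k(0)>0$. In Step 3 we can take $a_n=0$, since $\gamma_H$ and $\nu^t$ have nonnegative Fourier transforms. In general the translation is essential. For a stable subordinator tempered by $g(x)=e^{-x}$, the driftless versions have density ratio $e^{\eta t-x}$ on $(0,\infty)$, and its supremum is $e^{\eta t}$.
\end{remark}

\begin{remark}
If either assumption is dropped, one can have $K(t)=e^{\eta t}$ for all $t$, with $\eta$ finite or infinite. For C1, take $A=0$, $g=0$, and $L\ne0$ absolutely continuous. Then $\tilde X_t$ is constant and $K(t)=1/\sup_aP(V_t=a)=e^{\eta t}$.

For C2, let $\tilde X=(S+S',S-S')$, where $S$ and $S'$ are independent driftless subordinators with L\'evy density $x^{-3/2}1_{(0,1)}(x)$. Then C1 holds. Let $\rho$ be any atomless L\'evy measure on the vertical axis, and let $L=\tilde L+\rho$. Suppose that \eqref{eq:dom} holds with $a=(a_1,a_2)$, and put $T=S_t+S'_t$. We cannot have $a_1<0$, since the support of $T$ starts at $0$. We cannot have $a_1>0$, since this would give $P(T>na_1)\ge M^{-n}$, whereas $T$ has all exponential moments. So $a_1=0$. Taking $B=[0,\epsilon]\times[-\epsilon,\epsilon]$ gives
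$$
P(T\le\epsilon)\le M\,P(T\le\epsilon)\,P(|V_t-a|\le2\epsilon).
$$
Hence $M\ge1/P(V_t=a)\ge e^{\eta t}$.
\end{remark}

\section{Rejection Sampling}\label{sec:rs}

Suppose that $X_t$ and $\tilde X_t$ have densities and that \eqref{eq:dom} holds. Then $\tilde f_t(x)\le Mf_t(x+a)$ almost everywhere. The rejection method (Devroye, 1986) takes the following form.

\medskip
\noindent\textbf{Algorithm 1.}\\
\textbf{Step 1.} Draw $Y$ with density $f_t$ and, independently, $U$ uniform on $(0,1)$.\\
\textbf{Step 2.} If $MUf_t(Y)\le\tilde f_t(Y-a)$, return $Y-a$. If not, start again.
\medskip

The output has density $\tilde f_t$, and the expected number of proposals is $M$. So $K(t)$ is the optimal expected number of proposals for samplers of this kind. Theorem \ref{thrm:main} does not supply a numerical value of $M$ at a given $t$. In one dimension the next result does, and its constant is never larger than $e^{\eta t}$. It uses neither C1 nor C2.

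\begin{prop}\label{prop:explicit}
Let $d=1$ and $t,\lambda>0$. Suppose that
\begin{equation}\label{eq:gamma}
t\tilde L(\rd x)+t1_{[x>1/\lambda]}\rho(\rd x)\ge2x^{-1}e^{-\lambda x}\rd x\quad\text{on }(0,\infty).
\end{equation}
Then \eqref{eq:dom} holds with
$$
M=\exp\Big\{t\int(1\wedge\lambda^2x^2)\rho(\rd x)\Big\},\qquad
a=t\int x\big(e^{\lambda x}1_{[|x|\le1/\lambda]}-1_{[|x|\le1]}\big)\rho(\rd x).
$$
\end{prop}

\begin{proof}
Write $V_t=W+J$, where $J$ is the sum of the jumps of modulus greater than $1/\lambda$. By \eqref{eq:gamma}, the law of $\tilde X_t+J$ has the gamma density $\lambda^2(x\vee0)e^{-\lambda x}$ as a convolution factor. It therefore has a bounded density $p$ for which $e^{\lambda x}p(x)$ is convex. Let $\Lambda(\theta)=\log\rE e^{\theta W}$, so that $a=\Lambda'(\lambda)$. Jensen's inequality under the law of $W$ tilted by $\lambda$ gives
$$
f_t(x+a)=\rE\,p(x+a-W)\ge e^{\Lambda(\lambda)-\lambda a}p(x).
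$$
Since $(1-y)e^y\ge1-y^2$ for $y\le1$,
$$
\lambda a-\Lambda(\lambda)=t\int_{|x|\le1/\lambda}\big(1-(1-\lambda x)e^{\lambda x}\big)\rho(\rd x)\le t\int_{|x|\le1/\lambda}\lambda^2x^2\rho(\rd x).
$$
Finally, restricting to the event that $J$ contains no jumps gives $\tilde\mu^t(\rd x)\le e^{t\rho(|x|>1/\lambda)}p(x)\rd x$.
\end{proof}

\section{Tempered Stable Distributions}\label{sec:ts}

From now on $\mu$ is $\alpha$-stable with $\alpha\in(0,2)$. Thus $A=0$ and, in polar coordinates $x=r\xi$,
$$
L(\rd x)=r^{-1-\alpha}\rd r\,\sigma(\rd\xi),\qquad g(r\xi)=q(r,\xi)\in[0,1].
$$
Here $\sigma$ is a finite measure on the unit sphere. We assume only that its support spans $\R^d$. Recall that $\mu^t$ is a translate of the law of $t^{1/\alpha}X_1$. In place of $\eta<\infty$ we consider the following condition.
\begin{itemize}
\item[\textbf{B.}] $r^\alpha\rho(|x|>r)\to0$ as $r\downarrow0$.
\end{itemize}
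It holds if $\eta<\infty$. By dominated convergence, it also holds whenever $q(r,\xi)\to1$ as $r\downarrow0$ for $\sigma$-almost every $\xi$. Set
$$
D(t)=t\int\big(1\wedge t^{-2/\alpha}|x|^2\big)\rho(\rd x)=\int_0^12s\,t\rho(|x|>st^{1/\alpha})\,\rd s.
$$
The last integrand is at most $Cs^{1-\alpha}$, and $D(t)\ge t\rho(|x|>t^{1/\alpha})$. So B holds if and only if $D(t)\to0$ as $t\downarrow0$. Under B we have $\int_{|x|\le r}|x|^2\rho(\rd x)=o(r^{2-\alpha})$, and hence $r^{\alpha-2}\Sigma(r)\to(2-\alpha)^{-1}\int\xi\xi^T\sigma(\rd\xi)$. This gives
\begin{equation}\label{eq:orey}
\Sigma(r)\ge cr^{2-\alpha}I,\qquad0<r\le1,
\end{equation}
so B implies C1. We do not assume C2.

\begin{thrm}\label{thrm:ts}
1. We have $\lim_{t\downarrow0}K(t)=1$ if and only if B holds.\\
2. Under B, $K(t)\le C(1+t)^{d/\alpha-d/2}$ for all $t>0$. If, in addition, $\tilde X_1$ has a finite covariance matrix $\Sigma$, then
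$$
K(t)\sim\frac{t^{d/\alpha-d/2}}{(2\pi)^{d/2}\sqrt{\det\Sigma}\,\|f_1\|_\infty}\qquad\text{as }t\to\infty.
$$
3. We always have $\log K(t)\ge cD(t)$. Under B, we also have $\log K(t)\le CD(t)$ for small $t$ in each of the following cases:
\begin{itemize}
\item[(a)] the support of $\sigma$ lies in no closed hemisphere, as when $\sigma$ is symmetric;
\item[(b)] the support of $\sigma$ is finite, and $\liminf_{r\downarrow0}q(r,\xi)>0$ at each of its points.
\end{itemize}
\end{thrm}

The next lemma takes the place of C2. It says that a stable law dominates a smoothed translate of itself. Let $\mathcal C$ be the open cone of all sums $\sum_{j=1}^dc_j\xi_j$, where $c_j>0$ and $\xi_1,\dots,\xi_d$ are linearly independent points of the support of $\sigma$.

\begin{lemma}\label{lem:stable}
Let $\zeta_0\in\mathcal C$, and let $\zeta$ be a sufficiently large positive multiple of $\zeta_0$. There is a constant $C_0$ such that
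$$
\mu^t*\delta_{w\zeta}*u_w\le C_0\,\mu^t\qquad\text{whenever }0<w\le t^{1/\alpha}.
$$
\end{lemma}

\begin{proof}
By scaling we may take $w=1$ and $t\ge1$. Let $\xi_1,\dots,\xi_d$ be the basis in a representation of $\zeta_0$. If $\zeta$ is large enough, the coordinates of the closure of $B(\zeta,1)$ in this basis lie in $(1,N)^d$ for some $N$. The same is true in every basis $(\xi_1',\dots,\xi'_d)\in E_1\times\dots\times E_d$, where the $E_j$ are small disjoint neighborhoods of the $\xi_j$ in the sphere. Note that $\sigma(E_j)>0$. For every such basis and every Borel $F\ge0$,
\begin{equation}\label{eq:cube}
\int F(x+\zeta+v)u_1(\rd v)\le C\int_{[1,N]^d}F\Big(x+\sum_js_j\xi_j'\Big)\rd s.
\end{equation}

Consider the jumps of $X$ up to time $t$ that have norm at least $1$ and direction in $E_j$. Let $n_j$ be their number, $J_j$ their sum, and $R_j$ and $\Theta_j$ the norm and direction of the largest one. If $n_j=0$, set $R_j=1$ and draw $\Theta_j$ independently from $\sigma$ conditioned on $E_j$. We claim that, for all Borel $F\ge0$,
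\begin{equation}\label{eq:stretch}
\rE\int_1^NF(J_j+s\Theta_j)\rd s\le C\,\rE F(J_j),
\end{equation}
where $C$ does not depend on $t\ge1$. The event $\{n_j=0\}$ contributes
$$
\frac{P(n_j=0)}{\sigma(E_j)}\int_{E_j}\int_1^NF(s\xi)\rd s\,\sigma(\rd\xi)\le\frac{N^{1+\alpha}}{t\sigma(E_j)}\,\rE[F(J_j);n_j=1].
$$
On the complementary event, the Mecke formula gives, for $s\ge0$,
$$
\rE[F(J_j+s\Theta_j);n_j\ge1]=t\,\rE\int_{E_j}\int_{R_j}^\infty F(J_j+(r+s)\xi)\,r^{-1-\alpha}\rd r\,\sigma(\rd\xi).
$$
For $s\le N$ and $r\ge1$ we have $r^{-1-\alpha}\le(1+N)^{1+\alpha}(r+s)^{-1-\alpha}$. Substituting $r'=r+s$ shows that the right side is at most $(1+N)^{1+\alpha}$ times its value at $s=0$. This proves \eqref{eq:stretch}.

The pairs $(J_j,\Theta_j)$ and the remainder $X_t-\sum_jJ_j$ are mutually independent. Apply \eqref{eq:cube} with $x=X_t$ and $\xi_j'=\Theta_j$, take expectations, and use \eqref{eq:stretch} once for each $j$.
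\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm:ts}]
\emph{The lower bound.} Take $s=t^{1/\alpha}$ in \eqref{eq:lower}. By stability, $|\hat\mu(Z/s)|^{2t}=|\hat\mu(Z)|^2\ge c1_{[|Z|\le1]}$. Also $\rE[1-\cos\ip Zy;|Z|\le1]\ge c(1\wedge|y|^2)$. Hence $\log K(t)\ge cD(t)$. In particular, $K(t)\to1$ implies B. We assume B for the rest of the proof.

\emph{Part 1.} Let $t_n\downarrow0$ and put
$$
\epsilon_n=(D(t_n)+t_n)^{1/4},\qquad w_n=\epsilon_nt_n^{1/\alpha},\qquad\ell_n=\epsilon_n^{\alpha/2}.
$$
Split the jumps of $V$ at $t_n^{1/\alpha}$ and apply Chebyshev's inequality. This gives constants $a_n$ with $P(|V_{t_n}-a_n|>\epsilon w_n)\le D(t_n)/(\epsilon\epsilon_n)^2\to0$ for each $\epsilon\in(0,1)$. So the laws $\tau_n$ of $(V_{t_n}-a_n)/w_n$ converge weakly to $\delta_0$.

Let $\omega_n$ be the law of $\tilde X_{t_n}^{(\ell_nw_n)}/w_n$. By \eqref{eq:orey}, $S_n(r)\ge c\ell_n^{-2}r^{2-\alpha}I$ for $r\le\ell_n$. Since $r^{-\alpha}\ge\alpha\log(1/r)$ and $S_n(\ell_n)\ge c\ell_n^{-\alpha}I$, the sequence is nearly Gaussian with precision $0$.

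Take $\zeta$ and $C_0$ from Lemma \ref{lem:stable}, fix $k>1$, and let
$$
\kappa=\delta_{-\zeta}*\frac{(k-1)\delta_0+\delta_\zeta*u_1+\delta_{k\zeta}*u_k}{k+1}.
$$
This is a centered probability measure, and $\kappa\ge u_1/(k+1)$. The measures $\kappa_n=\kappa*\tau_n$ converge weakly to $\kappa$ and eventually dominate $cu_{1/2}$. By Jensen's inequality and Lemma \ref{lem:avg}, we have $\lambda\omega_n\le\omega_n*\tau_n*\kappa$ eventually, for each $\lambda\in(0,1)$. Let $\mu_n$ be the law of $(X_{t_n}-a_n)/w_n$. Adding back the remaining part of $\tilde X_{t_n}$ gives
$$
\lambda P(\tilde X_{t_n}/w_n\in\cdot\,)\le\mu_n*\kappa\le\frac{k-1+2C_0}{k+1}\,\delta_{-\zeta}*\mu_n.
$$
The second inequality is Lemma \ref{lem:stable} with $w=w_n$ and $w=kw_n$, both of which are eventually below $t_n^{1/\alpha}$. Thus $\limsup K(t_n)\le(k-1+2C_0)/(k+1)$. Now let $k\to\infty$.

\emph{Part 2.} By Part 1 and submultiplicativity, $K$ is bounded on bounded intervals. Apply Lemma \ref{lem:avg}, with $\kappa_n=u_1$, to the sequence from Step 2 of the proof of Theorem \ref{thrm:main}. By symmetry, the infimum in that lemma is $\int\gamma_H\rd u_1>0$. Hence $\tilde\mu^t\le C\tilde\mu^t*u_{\sqrt t}$ for large $t$.

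By scaling, for $t\ge1$ some ball of radius $\sqrt t$ has $\mu^t$-measure at least $ct^{d/2-d/\alpha}$. Since $\mu^t=\tilde\mu^t*\nu^t$, the same holds for $\nu^t$ and some ball $B(a,\sqrt t)$. It follows that $u_{\sqrt t}\le Ct^{d/\alpha-d/2}\delta_{-a}*\nu^t*u_{2\sqrt t}$, and so
$$
\tilde\mu^t\le Ct^{d/\alpha-d/2}\,\delta_{-a}*\mu^t*u_{2\sqrt t}.
$$
For large $t$ we have $2\sqrt t\le t^{1/\alpha}$, and Lemma \ref{lem:stable} gives the polynomial bound.

Now let $\Sigma$ be finite. Then $\int_{|x|>1}\ip zx^2\rho(\rd x)=\infty$ for every $z\ne0$, because this holds for $L$ and fails for $\tilde L$. So the normalized restriction $\rho_1$ of $\rho$ to $\{|x|>1\}$ is not concentrated on a proper subspace. With positive probability, $d$ independent draws from $\rho_1$ are linearly independent. Given their directions, their norms have a joint density, so $\rho_1^{*d}$ is nonsingular. Thus C2 holds. The asymptotic formula follows from Theorem \ref{thrm:main} and $\|f_t\|_\infty=t^{-d/\alpha}\|f_1\|_\infty$.

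\emph{Part 3(a).} Here the convex cone generated by the support of $\sigma$ is $\R^d$. By Carath\'eodory's theorem, the open set $\mathcal C$ is dense, so it contains a pair $\pm\zeta_0$. Applying Lemma \ref{lem:stable} with $\pm\zeta$ gives $\mu*u_1^{*2}\le C\mu$, and hence $\mu*u_1^{*2n}\le C^n\mu$. The density of $u_1^{*2n}$ is at least $c^n$ at each $x\in B(0,n)$, as one sees by keeping the $j$th partial sum within $1/4$ of $jx/(2n)$. Summing over $n$, we find an $N$ such that $k(x)=e^{-N|x|}$ satisfies
\begin{equation}\label{eq:harnack}
k*\mu\le C\mu.
\end{equation}

Take $t\le1$ with $D(t)\le1$, and let $s=t^{1/\alpha}$. Let $p$ be the density of $\tilde X^{(s)}_t/s$ and let $W=V_t^{(s)}/s$. By scaling, the density $p_0(x)=\rE p(x-W)$ of $X^{(s)}_t/s$ does not depend on $t$. The law with density $p$ is centered, its jumps are bounded by $1$, and its variance is bounded in $t$. The tilting formula and \eqref{eq:orey} therefore give
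$$
\Big|\int e^{\ip\theta x+i\ip zx}p(x)\rd x\Big|\le Ce^{-c|z|^\alpha},\qquad|\theta|\le N.
$$
By Fourier inversion, $e^{\ip\theta x}p(x)$ and its first two derivatives are bounded uniformly in these $\theta$ and in $t$. Hence $\|\nabla^2p(x)\|\le Ck(x)$.

Next, $W$ is centered, its jumps are bounded by $1$, and $\rE|W|^2\le D(t)$. So its cumulant generating function and the first two derivatives of that function are $O(D(t))$ on bounded sets. Since $e^{N|W|}\le\sum_{\theta\in\{-N,N\}^d}e^{\ip\theta W}$, we get $\rE[|W|^2e^{N|W|}]\le CD(t)$. Taylor's formula now gives $|p-p_0|\le CD(t)k$. As $k\le Ck*p_0$, it follows that
$$
p\le p_0+CD(t)\,k*p_0.
$$
Let $\tau$ be the law of $(X_t-X_t^{(s)})/s$. Then $p_0*\tau$ is the law of $X_t/s$, which is a translate of $\mu$. By \eqref{eq:harnack}, $p*\tau\le(1+CD(t))\,p_0*\tau$. Finally, with probability at least $e^{-D(t)}$, the process $V$ has no jump larger than $s$ by time $t$. So a translate of the law of $\tilde X_t/s$ is at most $e^{D(t)}p*\tau$. Thus $K(t)\le e^{D(t)}(1+CD(t))$.

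\emph{Part 3(b).} Write $\sigma=\sum_js_j\delta_{\xi_j}$ with $s_j>0$. Up to translation, $X_t=\sum_j\xi_jX^j_t$ for independent one-sided stable processes $X^j$, and likewise for $\tilde X_t$. Choose $q_0,r_0\in(0,1)$ with $q(r,\xi_j)\ge q_0$ for $r\le r_0$, and put $\lambda_j=(2/(q_0s_jt))^{1/\alpha}$. For small $t$ we have $1/\lambda_j\le r_0$. For the $j$th component, the left side of \eqref{eq:gamma} then has density at least
$$
q_0s_jt\,x^{-1-\alpha}=2x^{-1}(\lambda_jx)^{-\alpha}\ge2x^{-1}e^{-\lambda_jx}.
$$
Apply Proposition \ref{prop:explicit} to each component and convolve the resulting inequalities. This gives $\log K(t)\le CD(t)$.
\end{proof}

We have not determined the order of $K(t)-1$ for general $\sigma$ supported in a closed hemisphere. Parts 1 and 2 of Theorem \ref{thrm:ts} do cover that case.

\section{$p$-Tempered $\alpha$-Stable Distributions}\label{sec:pts}

These distributions (Rosi\'nski, 2007; Grabchak, 2012) have
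$$
q(r,\xi)=\int_{(0,\infty)}e^{-sr^p}Q_\xi(\rd s),
$$
where $p>0$ and $(Q_\xi)$ is a measurable family of probability measures. Proposition 2 of Grabchak (2019) shows that $\eta<\infty$ exactly when $\alpha<p$ and $\iint s^{\alpha/p}Q_\xi(\rd s)\sigma(\rd\xi)<\infty$. Neither restriction is needed here.

\begin{cor}
For every $\alpha\in(0,2)$, every $p>0$, and every family $(Q_\xi)$, we have $K(t)\le C(1+t)^{d/\alpha-d/2}$ and $\lim_{t\downarrow0}K(t)=1$. Suppose also that $\iint sQ_\xi(\rd s)\sigma(\rd\xi)<\infty$, and that the support of $\sigma$ is finite or lies in no closed hemisphere. Then, as $t\downarrow0$,
$$
K(t)-1\asymp\begin{cases}t,&\alpha<p,\\ t\log(1/t),&\alpha=p,\\ t^{p/\alpha},&\alpha>p.\end{cases}
$$
\end{cor}

\begin{proof}
We have $q(r,\xi)\to1$ as $r\downarrow0$, so B holds and Theorem \ref{thrm:ts} applies. The function $y\mapsto\iint(1-e^{-sy})Q_\xi(\rd s)\sigma(\rd\xi)$ is bounded and increasing, and it vanishes at $0$. Under the moment condition it has a finite positive derivative there. Hence $\int(1-q(r,\xi))\sigma(\rd\xi)\asymp1\wedge r^p$, and
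$$
D(t)\asymp t\int_0^\infty(1\wedge t^{-2/\alpha}r^2)(1\wedge r^p)\,r^{-1-\alpha}\rd r.
$$
Splitting the integral at $t^{1/\alpha}$ and at $1$ gives the three rates.
\end{proof}

We close with two examples. First, let $\tilde L(\rd x)=se^{-\beta x}x^{-1-\alpha}\rd x$ on $(0,\infty)$, where $s,\beta>0$ and $\alpha\in[1,2)$. Up to reflection, this is the family of Grabchak (2026), and here $\eta=\infty$. Condition \eqref{eq:gamma} holds for every $t>0$ with $\lambda=\beta+(2/(st))^{1/\alpha}$. So Proposition \ref{prop:explicit} gives explicit inputs for Algorithm 1 with a single translated stable proposal. As $t\downarrow0$, the rejection probability has the optimal order, which is $t^{1/\alpha}$ for $\alpha>1$ and $t\log(1/t)$ for $\alpha=1$.

Second, the main numerical example of Grabchak (2019) is symmetric, has finite variance, and has $d=1$, $\alpha=3/4$, and $\eta=1$. The bound \eqref{eq:old} leads to $e^t$ proposals per observation, or to a number of order $t$ if the time interval is subdivided. By Theorem \ref{thrm:ts} and Remark \ref{rem:sym}, the optimal constant for the same untranslated proposal is asymptotic to a multiple of $t^{5/6}$.

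\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

S. Asmussen and J. Rosi\'nski (2001). Approximations of small jumps of L\'evy processes with a view towards simulation. \emph{J. Appl. Probab.} 38, 482--493.

B. Baeumer and M. M. Meerschaert (2010). Tempered stable L\'evy motion and transient super-diffusion. \emph{J. Comput. Appl. Math.} 233, 2438--2448.

V. Bally and L. Caramellino (2016). Asymptotic development for the CLT in total variation distance. \emph{Bernoulli} 22, 2442--2485.

S. G. Bobkov and F. G\"otze (2024a). Central limit theorem for R\'enyi divergence of infinite order. arXiv:2402.02259.

S. G. Bobkov and F. G\"otze (2024b). Esscher transform and the central limit theorem. arXiv:2407.20726.

Z. Chi (2012). On exact sampling of nonnegative infinitely divisible random variables. \emph{Adv. Appl. Probab.} 44, 842--873.

H. E. Daniels (1954). Saddlepoint approximations in statistics. \emph{Ann. Math. Statist.} 25, 631--650.

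L. Devroye (1986). \emph{Non-Uniform Random Variate Generation}. Springer.

L. Devroye (2009). Random variate generation for exponentially and polynomially tilted stable distributions. \emph{ACM Trans. Model. Comput. Simul.} 19, Article 18.

M. Grabchak (2012). On a new class of tempered stable distributions: moments and regular variation. \emph{J. Appl. Probab.} 49, 1015--1035.

M. Grabchak (2019). Rejection sampling for tempered L\'evy processes. \emph{Stat. Comput.} 29, 549--558. Statement numbers refer to arXiv:1806.00671.

M. Grabchak (2021). An exact method for simulating rapidly decreasing tempered stable distributions in the finite variation case. \emph{Statist. Probab. Lett.} 170, 109015.

M. Grabchak (2026). Exact simulation from tempered stable distributions with infinite variation ($\alpha\ge1$). arXiv:2604.17732.

M. Hofert (2011). Sampling exponentially tilted stable distributions. \emph{ACM Trans. Model. Comput. Simul.} 22, Article 3.

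O. Kallenberg (1981). Splitting at backward times in regenerative sets. \emph{Ann. Probab.} 9, 781--799.

R. Kawai and H. Masuda (2011). On simulation of tempered stable random variates. \emph{J. Comput. Appl. Math.} 235, 2873--2887.

G. Last and M. Penrose (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.

Yu. V. Prokhorov (1952). A local theorem for densities. \emph{Dokl. Akad. Nauk SSSR} 83, 797--800.

J. Rosi\'nski (2007). Tempering stable processes. \emph{Stochastic Process. Appl.} 117, 677--707.

M. Ryznar (2002). Estimates of Green function for relativistic $\alpha$-stable process. \emph{Potential Anal.} 17, 1--23.

K. Sato (1999). \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.

P. Sztonyk (2011). Transition density estimates for jump L\'evy processes. \emph{Stochastic Process. Appl.} 121, 1245--1265.

\endgroup
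\end{document}
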